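# Near-Optimal Regret on Every Known Network for Cooperative Bandits with Constrained Feedback, Link Delays and Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. introduced cooperative stochastic bandits in which agents act at different rates and may pull any arm, but observe rewards only on their local arms. We place these agents on an arbitrary undirected network in which every link has its own delay and bandwidth. The system is known to the agents, and the delay of a link is at least the time it needs to send one bit. For every such system and horizon, we determine the minimax regret of each agent and of the group, with or without a lower bound on the nonzero gaps. The bounds match up to polylogarithmic factors and an additive one per agent, and they are expressed through packings of shallow aggregation trees. One protocol is near-optimal for all agents simultaneously, and a second is near-optimal for the group. The main step is a converse for arbitrary protocols: adaptive sampling, interaction and network coding can speed up the testing of arm means by only a polylogarithmic factor over adding samples along fixed trees. We do not address the offline cost of finding the trees.

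## 1 Introduction and Motivating Example

The model `FC-CMA2B` of Yang et al. [1] combines unequal action rates with constrained feedback. Constrained feedback changes the role of communication. An agent that observes every arm can learn alone, and its neighbors only speed it up. An agent that cannot observe the best arm depends on samples taken elsewhere. If those samples are scattered, they must be combined inside the network, and different arms compete for the same links.

**Routing across private networks.** Suppose that several gateways choose among common routes, and each can measure only the routes through its own domain. Measurements travel over control links, some fast and narrow, others slow and wide. The operator must decide who measures each route and where the measurements are merged. Could a cleverly coded, interactive exchange do much better than merging? Must some gateways suffer so that others learn quickly?

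Yang et al. bound the regret in terms of the largest delay, and they leave topology constraints and communication costs as future directions.

**Contributions.** We treat rates, local sets, topology, delays and bandwidths together, in the known-system model of Section 3. All statements hold up to polylogarithmic factors, and the regret statements allow an additive one per agent.

1. We characterize the minimax regret of every agent. One protocol gives each agent the guarantee it could obtain if the whole network worked only for it (Theorem 1).
2. We characterize the minimax group regret, which is the objective of [1] (Theorem 2).
3. We show that whatever tests of single arm means a protocol completes by a given time, a fixed packing of trees supplies the samples for those tests in comparable time (Theorem 3).

## 2 Literature Review

The closest work is [1]. Its algorithm `AAE-LCB` combines elimination with lower confidence bounds, and our algorithm borrows this combination. Its delay theorem is an upper bound for links of unlimited bandwidth. That bound adapts to the observation rate of the optimal arm, whereas Theorems 1 and 2 take the worst case over which arm is optimal.

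Barnea, Lancewicki and Mansour [2] prove diameter-free individual regret bounds, including for logarithmic-size messages, when every agent observes every arm it pulls. Makridis and Charalambous [3] study consensus-based learning under arm-access constraints. Our choice of leaders resembles the centers of Bar-On and Mansour [4]. The present work differs in giving matching bounds for each system with both delays and bandwidths.

Communication lower bounds for statistical problems were developed in [5, 6, 7]. We use their combination of strong data processing with a direct sum over coordinates. Those results concern a fusion center or a shared blackboard. Xu and Raginsky [8] give information-theoretic lower bounds for function computation on networks, and Tyurin [9] studies graph-dependent complexity for stochastic optimization under bandwidth limits.

Moving cuts originate in [10]. Haeupler, Wajc and Zuzic [11, 12] derive them from dual prices and use them for multiple unicasts and universally optimal graph algorithms. We use this idea too. In our problem, however, weak evidence about an arm is spread over many agents, and the protocol chooses which samples to draw. The new ingredient is a way to combine many overlapping moving cuts, at different scales, into one statistical lower bound. We also use network decompositions [13] and random scheduling offsets [14].

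## 3 Model and Summary of Notations

**Agents.** There are $M$ agents, $K\ge2$ arms and $T$ slots. Agent $j$ has a rate $\theta_j\in(0,1]$ and makes $N_j(t)=\lfloor\theta_jt\rfloor$ pulls in the first $t$ slots. It may pull any arm, and it sees the reward only if the arm is in its local set $\mathcal K_j$. Each pull of arm $i$ draws an independent reward from a fixed distribution on $[0,1]$ with mean $\mu(i)$.

**Links.** The agents are the vertices of a simple undirected graph $G$. Link $e$ has an integer delay $d_e\ge1$ and a bandwidth $c_e>0$, with $c_ed_e\ge1$. In slot $s$ it carries exactly $\lfloor c_es\rfloor-\lfloor c_e(s-1)\rfloor$ bits in each direction. These arrive at the start of slot $s+d_e$. Within a slot, an agent receives, then pulls, then sends. Distances and closed balls $B(j,r)$ refer to delays.

A protocol knows $T$ and the whole system, but not the reward distributions. It may use shared randomness and unlimited local computation.

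**Regret.** Let $i^*$ be an optimal arm. The gap of arm $i$ is $\mu(i^*)-\mu(i)$. The individual regret $R_T^j$ is the expected sum of the gaps of the arms pulled by $j$, and $R_T=\sum_jR_T^j$. For $\Delta\in[0,1/4]$, let $\mathcal E_\Delta$ be the class of instances whose nonzero gaps are at least $\Delta$. Several arms may be optimal, and $\mathcal E_0$ contains all instances.

**Pools and plans.** For positive integers $n,t$, an *$(n,t)$-pool for arm $i$* consists of:

- a rooted subtree of $G$ whose depth, measured in delay, is at most $t$;
- integer quotas $n_j\ge0$ on its vertices, summing to $n$, with $n_j>0$ only if $i\in\mathcal K_j$.

An *$(n,t)$-plan* is a finite, possibly empty, family of $(n,t)$-pools with two properties. The total quota of each agent $j$, called its *load*, is at most $N_j(t)$. Each link $e$ lies in at most $c_et$ pools. The plan *serves* $(j,i)$ if some pool for $i$ has its root in $B(j,t)$.

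Let $\tau_j(n)$ be the least $t$ for which one $(n,t)$-plan serves $(j,i)$ for all $i$, with $\min\emptyset=\infty$. Let
$$U(n,t)=\min_{(n,t)\text{-plans}}\ \max_i\sum_{j:\,(j,i)\text{ not served}}\theta_j .$$

Table 1: Remaining notation

| Notation | Definition |
|---|---|
| $\ell$ | $\lceil\log_2(2MKT)\rceil$ |
| $n_\varepsilon$ | $\lceil\varepsilon^{-2}\rceil$ |
| $S_j(n)$ | $1+\theta_j\min\{T,\tau_j(n)\}$ |
| $S(n)$ | $M+\max_{1\le t\le T}t\,U(n,t)$ |
| $\Psi_j(\Delta)$ | $\sup\{\varepsilon S_j(n_\varepsilon):\Delta\le\varepsilon\le1/4,\ \varepsilon>0\}$ |
| $\Psi(\Delta)$ | $\sup\{\varepsilon S(n_\varepsilon):\Delta\le\varepsilon\le1/4,\ \varepsilon>0\}$ |

A plan stays valid when $t$ increases, and $n$ can be lowered by reducing quotas. Multiplying quotas by an integer $a\ge1$ turns an $(n,t)$-plan into an $(an,at)$-plan. Thus $\tau_j(an)\le a\tau_j(n)$, and $U(an,t)\le U(n,\lfloor t/a\rfloor)$ for $t\ge a$. Since $U\le M$, it follows that $S_j$ and $S$ are nondecreasing and
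$$S_j(an)\le 2aS_j(n),\qquad S(an)\le2aS(n).\tag{1}$$

All constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We use the following Chernoff bound for a sum $X$ of independent $[0,1]$-valued variables:
$$\Pr(X\ge x)\le2^{-x}\quad\text{whenever }x\ge6\,\mathbb EX.\tag{2}$$

## 4 Main Results

The following results hold for every system of Section 3.

**Theorem 1 (Individual Regret).** *There is a protocol such that, for every agent $j$, every $\Delta\in[0,1/4]$ and every instance in $\mathcal E_\Delta$,*
$$R_T^j\le O(\ell^7)\,\Psi_j(\Delta).$$
*Conversely, for every protocol, every $j$ and every such $\Delta$, some instance in $\mathcal E_\Delta$ has*
$$R_T^j\ge\Omega(\ell^{-11})\,\Psi_j(\Delta)-1.$$

The lower bound covers protocols in which all other agents disregard their own regret.

**Theorem 2 (Group Regret).** *There is a protocol such that $R_T\le O(\ell^8)\Psi(\Delta)$ for every $\Delta\in[0,1/4]$ and every instance in $\mathcal E_\Delta$. Conversely, for every protocol and every such $\Delta$, some instance in $\mathcal E_\Delta$ has*
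$$R_T\ge\Omega(\ell^{-11})\,\Psi(\Delta)-M.$$

This needs a separate argument, because different agents may have different hardest instances.

Both lower bounds come from the next theorem. Let $\nu_i^\pm$ be the Bernoulli instance in which arm $i$ has mean $1/2\pm\varepsilon$ and all others have mean $1/2$. A protocol *resolves* $(j,i)$ by slot $t$ if the laws of $j$'s pulled arms in the first $t$ slots, under $\nu_i^+$ and $\nu_i^-$, have total variation distance at least $1/2$.

**Theorem 3 (From Protocols to Plans).** *There is an integer $q=O(\ell^{11})$ with the following property. For every protocol, every $\varepsilon\in[1/T,1/4]$ and every $1\le t\le T$, one $(n_\varepsilon,qt)$-plan serves all pairs that the protocol resolves by slot $t$.*

Two examples show how constrained feedback interacts with bandwidth.

**Without feedback constraints, bandwidth barely affects individual regret.** Suppose every arm is local to every agent. Let $t_j$ be the least $t$ with $\sum_{u\in B(j,t)}N_u(t)\ge Kn$. Pools that serve $j$ at time $t$ lie in $B(j,2t)$, so $t_j\le2\tau_j(n)$.

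Conversely, list the pulls available in $B(j,t_j)$ in depth-first order along a shortest-path tree. Give each arm a consecutive block of $n$ pulls and the subtree spanning that block. At most two blocks use any link, so $\tau_j(n)\le2t_j$. Hence the bandwidths affect $\Psi_j$ only by a constant factor.

**With feedback constraints, its effect can be polynomial.** Join a hub to $r\ge16$ gateways. Give each gateway $K=r^2$ leaves, of which the $i$-th observes only arm $i$. The hub and gateways observe nothing. Set all rates, delays and bandwidths to one, and let $T=r$ and $\Delta=r^{-1/2}$.

For $t<r$, a pool in an $(r,t)$-plan uses at least $r/t$ hub links. Serving all arms would require $Kr/t\le rt$, which is false. So the hub has $\tau(r)\ge r$, and its minimax regret is at least $K^{1/4}/\operatorname{polylog}K-1$. If the hub links have bandwidth $K$, then $\tau(r)\le2$ and the regret is polylogarithmic. The diameter is four in both cases.

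## 5 The `Pool-LCB` Algorithm and Its Regret Analysis

### 5.1 The Algorithm

Let $m^*=\lceil\log_2T\rceil$. The input is a $(4^m,t)$-plan $\mathcal P_{m,t}$ for each $0\le m\le m^*$ and each power of two $t\le T$. There are at most $\ell^2$ plans. Write $\lambda_{m,t}(j)$ for the load of $j$, and set $\alpha_p=2^{1-p}\sqrt\ell$. Time is counted in *ticks* of $\sigma=O(\ell^4)$ slots, with tick $a$ at the end of slot $a\sigma$.

**Certificates.** Agent $j$ stores a value $b_j$ and an arm, initially $0$ and arm $1$. It sends this certificate over each incident link $e$ every $d_e$ ticks. It adopts any certificate of larger value. Every pull not used for a pool goes to the stored arm.

**Phases.** All pools run in parallel. A pool of $\mathcal P_{m,t}$ runs phases $p=0,\dots,m$, with quotas scaled by $4^{p-m}$. By integrality of bipartite flows, we can round these quotas so that each pool totals $4^p$, zero quotas stay zero, and agent $j$ totals at most $\lceil4^{p-m}\lambda_{m,t}(j)\rceil\le N_j(t)$.

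For a pool of arm $i$, a phase has three stages.

1. *Sampling ($t$ ticks).* Members make their assigned pulls and round each reward randomly to a bit with the same mean. For $p\ge1$, member $j$ declines a pull if the previous phase gave no estimate, or if its estimate satisfies $\hat\mu+\alpha_{p-1}<b_j$.
2. *Collection ($2t$ ticks).* Partial sums travel to the root, with a flag if a pull was declined. If there is no flag, the root computes the average $\hat\mu$ and treats $(\hat\mu-\alpha_p,i)$ as a received certificate.
3. *Announcement ($2t$ ticks).* The root sends the estimate or the flag down the tree.

**Lemma 1 (Scheduling).** *These stages can be implemented with $\sigma=O(\ell^4)$.*

*Proof.* Assign the pulls of each agent cyclically to the plans. Any $t$ ticks contain at least $\sigma N_j(t)$ pulls of $j$, which suffices when $\sigma\ge\ell^2$.

Give each pool an independent uniform offset $o\in\{0,\dots,t-1\}$. A vertex at depth $h$ sends at tick $o+t-h$ of each collection stage and tick $o+h$ of each announcement stage. This schedule works if every packet crosses link $e$ within $d_e$ ticks.

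Fix a plan, a directed link $e$ that it uses, a stage type, and a window of $d_e$ consecutive ticks. The expected number of packets is at most $c_et\cdot d_e/t=c_ed_e$. By (2), it reaches $6\ell c_ed_e$ with probability at most $2^{-6\ell}$. There are at most $6M^2T\ell^2<2^{6\ell}$ such choices, so we can fix offsets for which this never happens.

A window meets at most two stages of a plan using $e$, since $d_e\le t$. Packets, including certificates, have $O(\ell)$ bits. Thus any $d_e$ consecutive ticks issue at most $\sigma_0c_ed_e$ bits on the link, for an integer $\sigma_0=O(\ell^4)$ that we take to be at least $\ell^2$.

Set $\sigma=\sigma_0+2$ and transmit in order of issue. By induction, when a packet is issued, all packets issued at least $d_e$ ticks earlier have left. The next $(\sigma_0+1)d_e$ slots carry at least $\sigma_0c_ed_e$ bits, because $c_ed_e\ge1$. The packet therefore arrives within $\sigma d_e$ slots. Sending times and packet lengths are fixed in advance, so no headers are needed. ∎

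Let $t_m(j)$ be the minimum of $t+\operatorname{dist}(j,\text{root})$ over all $t$ and all pools for $i^*$ in $\mathcal P_{m,t}$. Put
$$h(x)=\min\{1,x\}\,\mathbf 1\{x\ge\Delta\},\qquad g_p=h(8\alpha_p).$$

**Theorem 4 (Expected Regret of `Pool-LCB`).** *For any input plans and every instance in $\mathcal E_\Delta$,*
$$R_T^j\le O(\ell^3)+O(\ell^5)\sum_m g_m\theta_j\min\{T,t_m(j)\}+\sum_{m,t}\sum_{p\le m}g_p4^{p-m}\lambda_{m,t}(j).$$

The middle term depends only on the pools of the optimal arm, as the use of lower confidence bounds in [1] suggests.

### 5.2 A Proof for Theorem 4

Attach an independent rounded reward in advance to every scheduled pull. There are at most $MT\ell^3$ phases over all pools. By Hoeffding's inequality, the average in a phase $p$ errs by more than $\alpha_p$ with probability at most $2e^{-8\ell}$. All estimates are therefore accurate with probability at least $1-1/T$, and failure contributes at most one to $R_T^j$.

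Assume they are accurate. Then every certificate is a valid lower bound on the mean of its arm, and no pull of $i^*$ is declined.

**Case I: the stored arm.** Its gap is at most $\mu(i^*)-b_j$.

**Case II: a pool pull in phase $p$.** For $p\ge1$, acceptance implies $\mu(i)\ge b_j-2\alpha_{p-1}$. The gap is thus at most $(\mu(i^*)-b_j)+4\alpha_p$. This also holds for $p=0$.

Gaps lie in $\{0\}\cup[\Delta,1]$. We may therefore charge every pull $h(2(\mu(i^*)-b_j))$ and every pool pull an additional $g_p$. The additional charges give the last sum in the theorem, plus at most $\ell^3$ for rounding quotas.

A certificate crosses link $e$ within $2d_e$ ticks. Hence $\mu(i^*)-b_j\le2\alpha_m$ after slot $T_m=5\ell\sigma t_m(j)$.

For a pull in slot $s$, take the least $m$ with $s\le T_m$. Its first charge is at most $g_m$, because either $m=0$ or $s>T_{m-1}$. At most $\theta_j\min\{T,T_m\}$ pulls receive this index. If no such $m$ exists, the charge is at most $4\alpha_{m^*}\le8\sqrt\ell/T$. Summing gives the bound. ∎

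## 6 Proofs of the Main Results

### 6.1 Analysis of Networks with Prices

We first recall a standard decomposition [13]. Infinite distances are allowed.

**Lemma 2 (Decomposition).** *A metric space with at most $M$ points can be partitioned into clusters of diameter at most $8\ell$, colored with at most $\ell$ colors, so that distinct clusters of one color are more than $4$ apart.*

*Proof.* To form one color, choose an available point $u$. Take the least integer $r\ge0$ for which the ball of radius $4r+4$ contains at most twice as many available points as the ball of radius $4r$. Then $r\le\log_2M$. Make the available points of the smaller ball a cluster, postpone the other points of the larger ball, and repeat. Each color covers at least half of the uncolored points. ∎

Fix $\varepsilon\in[1/T,1/4]$ and $t\le T$. Let $C_1,C_2$ be sufficiently large universal integers. Let $n_0=2^{k^*}$ be the largest power of two not exceeding $\max\{1,(C_1\ell^5\varepsilon^2)^{-1}\}$. Then
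$$k^*\le2\ell,\quad n_\varepsilon\le4C_1\ell^5n_0,\quad\varepsilon^2n_0\le1,\quad\text{and}\quad \ell^5\varepsilon^2n_0\le1/C_1\ \text{ if }k^*\ge1.\tag{3}$$
Set
$$J=2\ell^2,\qquad\rho=20\ell J,\qquad\gamma=4\rho\ell+2=O(\ell^4).$$

Call an $(n_0,\gamma t)$-pool *admissible* if $n_j\le N_j(t)$ for all $j$. Given prices $y_e,z_j\ge0$, the cost of a pool is the total price of its links plus $\sum_jn_jz_j$. The value of all resources is
$$W=\sum_ec_et\,y_e+\sum_jN_j(t)z_j.$$

**Lemma 3 (Expensive Arms Cannot All Be Resolved).** *Let $A$ be a nonempty set of arms. Suppose every admissible pool for an arm of $A$ costs at least $\gamma n_0$, and $W\le|A|n_0/C_2$. Then, under any protocol, some arm of $A$ is resolved at no agent by slot $t$.*

The proof turns unbiased data into nearly biased data through local random changes. Each change preserves the bits that cross one moving cut, and no single agent notices their combined effect.

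*Proof.* For every $i\in\mathcal K_j$, give agent $j$ a tape of $N_j(t)$ bits, read successively by its pulls of $i$. Let $\omega$ denote all tapes, and let $P_0$ be their uniform law.

Choose any agents $v_i$, $i\in A$. Fix a deterministic protocol and a sign. We show that the total variation distance between the laws of $v_i$'s pulls under $P_0$ and $\nu_i^\pm$ averages at most $1/5$ over $i\in A$. By the triangle inequality and convexity, the corresponding average between $\nu_i^+$ and $\nu_i^-$ is then at most $2/5$ for every randomized protocol. So not all pairs $(v_i,i)$ are resolved. We treat the plus sign, as the minus sign is symmetric.

**(1) Assigning scales to tapes.** Call $j$ *cheap* if $z_j\le1$. Let $\delta_k$ be the shortest-path metric with link lengths $2^{-k}y_e+d_e/t$, and let $B_k$ denote its balls. These metrics are nonincreasing in $k$. Write $N(Y)=\sum_{j\in Y}N_j(t)$.

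Fix $i\in A$. Let $Y_0$ be the set of cheap agents with a nonempty tape for $i$, and define
$$Y_{k+1}=\{j\in Y_k:\ N(Y_k\cap B_k(j,\rho))\ge2^{k+1}\}.$$

We claim that $Y_{k^*}$ is empty. Suppose it contains $u$. If $k^*=0$, then $u$ alone is an admissible pool of cost at most one, a contradiction. Otherwise, for $k=k^*-1,\dots,0$, we construct sets $Z_k$ and $V_k\subseteq Y_k$ with
$$|Z_k|\le n_0/2^{k+1},\qquad N(V_k)\ge n_0,\qquad\delta_k(v,Z_k)\le2\rho\ \text{ for all }v\in V_k.$$

Start with $Z_{k^*-1}=\{u\}$ and $V_{k^*-1}=Y_{k^*-1}\cap B_{k^*-1}(u,\rho)$. Given $V_{k+1}$, take a maximal subset of it with pairwise $\delta_k$-distances greater than $2\rho$.

- If the subset has at least $n_0/2^{k+1}$ points, let $Z_k$ consist of exactly that many. Let $V_k$ be the union of the sets $Y_k\cap B_k(z,\rho)$ over $z\in Z_k$. These sets are disjoint, and each has weight at least $2^{k+1}$.
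- Otherwise, let $Z_k$ be the whole subset and put $V_k=V_{k+1}$.

Finally, choose $Z_{-1}\subseteq V_0$ with at most $n_0$ agents and quotas $n_j\le N_j(t)$ summing to $n_0$.

For $0\le k<k^*$, join each point of $Z_{k-1}\subseteq V_k$ to $Z_k$ by a $\delta_k$-shortest path. This uses at most $n_0/2^k$ paths, each of price at most $2\rho2^k$ and delay at most $2\rho t$. A shortest-delay tree from $u$ in their union is an admissible pool. Its cost is at most $(2\rho k^*+1)n_0<\gamma n_0$, a contradiction.

Every $j\in Y_0$ therefore lies in $Y_k\setminus Y_{k+1}$ for a unique $k<k^*$. Call $k$ the *scale* of its tape for $i$. The definition of $Y_{k+1}$ gives:

> **(P)** A set of agents of $\delta_k$-diameter at most $\rho$ holds fewer than $2^{k+1}$ scale-$k$ bits of any one arm of $A$.

**(2) Moving cuts.** Apply Lemma 2 to each $\delta_k$, $k<k^*$. A *class* consists of the clusters of one scale and one color. Number the classes $1,\dots,J$ in order of nonincreasing scale, adding empty classes at the end if needed.

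For a cluster $C$ of scale $k$, let $X_C$ consist of all scale-$k$ tapes held in $C$. Let $X_{C,i}$ be the part belonging to arm $i$, and let $X_{-C}$ be all tapes outside $X_C$. The *footprint* of $C$ is
$$\Gamma_C=\{u:\delta_k(u,C)\le2\}.$$
It has $\delta_k$-diameter at most $10\ell$, and footprints in one class are disjoint.

For an offset $x_C\in[0,1]$, the *region* of $C$ is
$$\{(u,s):1\le s\le t,\ \delta_k(u,C)\le x_C+s/t\}.$$
It involves only agents of $\Gamma_C$. Agents never leave it, and the agents of $C$ are in it from the first slot.

A bit *escapes* if it is sent inside the region and received outside it by slot $t$. A bit sent from $(u,s)$ over $e$ can escape only if
$$\delta_k(u,C)-s/t\le x_C<\delta_k(u,C)-s/t+2^{-k}y_e.$$
For uniform $x_C$, this has probability at most $2^{-k}y_e$. We can thus fix $x_C$ so that the number $\beta_C$ of escaping bits is at most $2^{-k}\sum_{u\in\Gamma_C}\sum_{e\ni u}c_et\,y_e$. In each class of scale $k$,
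$$\sum_C\beta_C\le2^{1-k}W.\tag{4}$$

The *record* of an agent consists of its tapes and all bits it receives by slot $t$. It determines the agent's actions.

Given $\omega$, rerun the region of $C$ with a new value of $X_C$. Keep the other tapes, the bits entering the region, and the history of each agent before it joins the region as they were under $\omega$. Let $E_C(\omega)$ be the set of values for which the rerun produces the original escaping bits. It contains the original value.

Now replace $X_C$ by an element of $E_C(\omega)$ simultaneously for any clusters of one class. The resulting execution is unchanged outside their regions and equals the rerun inside each region. This follows by induction on slots. A bit sent outside all these regions is unchanged by the induction hypothesis. A bit sent from a region to any point outside it, including another region, escapes and is preserved. Three facts follow.

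- **(a)** These replacements leave the sets $E_C$ of that class unchanged. For any subfamily of a class, the products $\prod_CE_C(\omega)$, with all other tapes fixed, therefore partition the data space. Call the parts *boxes*.
- **(b)** The set $E_C$ depends only on the records in $\Gamma_C$. Replacing $X_C$ by an element of $E_C$ changes only those records, in a way determined by them and the new value.
- **(c)** The set $E_C$ is determined by $X_{-C}$ and the $\beta_C$ escaping bits, since these determine the execution outside the region.

**(3) Information crossing the cuts.** Fix $i\in A$, and let $w_C$ be the number of bits in $X_{C,i}$. By (P), $w_C<2^{k+1}\le n_0$. Writing the bits as signs $\xi$, their likelihood ratio is $L_C^\circ=\prod(1+2\varepsilon\xi)$. Set
$$\eta_C=40\varepsilon\sqrt{\ell w_C}.$$
By (3), $J\eta_C\le1/2$ when $C_1$ is large.

Each term of $\log L_C^\circ$ lies in an interval of length at most $5\varepsilon$. Its mean has absolute value at most $4\varepsilon^2$ under both $P_0$ and $\nu_i^+$. By Hoeffding's inequality, under either law, $|\log L^\circ_C|\le14\varepsilon\sqrt{\ell w_C}$ except with probability $2e^{-8\ell}$. On that event, $|L_C^\circ-1|\le\eta_C/2$.

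Clip $L_C^\circ$ to $[1-\eta_C/2,1+\eta_C/2]$ and add a constant to restore its $P_0$-mean to one. The result $L_C$ satisfies
$$|L_C-1|\le\eta_C,\qquad\mathbb E_0|L_C-L_C^\circ|\le8e^{-8\ell}.$$
At most $M$ clusters have $w_C>0$. Let $H$ be the product law obtained from $\nu_i^+$ by replacing every $L_C^\circ$ with $L_C$. Then
$$\operatorname{TV}(H,\nu_i^+)\le0.01.\tag{5}$$

Let $1+a_C$ be the average of $L_C$ over $E_C(\omega)$. By (a), it equals $\mathbb E_0[L_C\mid X_{-C},E_C]$. Pinsker's inequality gives
$$\mathbb E_0a_C^2\le2\eta_C^2\,I(X_{C,i};X_{-C},E_C).$$
The sets $E_C$ do not depend on $i$, and the parts $X_{C,i}$ are independent under $P_0$. So (c) gives
$$\sum_{i\in A}I(X_{C,i};X_{-C},E_C)\le I(X_C;E_C\mid X_{-C})\le\beta_C\log2.$$
Combine this with $\eta_C^2=O(\varepsilon^2\ell2^k)$ and (4), and sum over the $J$ classes. Showing the dependence on $i$, we obtain
$$\sum_{i\in A}\sum_C\mathbb E_0a_{C,i}^2=O(\ell^3\varepsilon^2W).\tag{6}$$

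**(4) Local moves are hard to notice.** Keep $i$ fixed. The *move at $C$* redraws $X_C$ from $E_C(\omega)$ with probability proportional to $L_C$. Start from $Q_0=P_0$ and apply the moves class by class, independently within each class. Let $Q_r$ be the law after class $r$.

Let $\Gamma$ be a single agent, or the footprint of a cluster in class $r+1$. Put $p=10\ell$. We claim that the law of the records in $\Gamma$ under $Q_r$ has a density $f$, relative to their law under $P_0$, with
$$\|f\|_p\le1.0001.\tag{7}$$

If $k^*=0$, there are no moves and $f=1$. Otherwise, scan the classes backward from $r$, with current set initially $\Gamma$. In each class, *keep* the clusters whose footprints meet the current set, and then add those footprints to it. By (b) and backward induction, omitting all other moves leaves the law of the records in $\Gamma$ unchanged.

Fix $u\in\Gamma$. The scales do not decrease during this scan, and $\delta_k$ is nonincreasing in $k$. After a class of scale $k$, the current set therefore consists of at most $J$ layers of sets of $\delta_k$-diameter at most $10\ell$. It lies in $B_k(u,10\ell J)$, whose diameter is at most $\rho$. By (P), the kept clusters of scale $k$ have $\sum w_C<2^{k+1}$. Hence
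$$\sum_{C\text{ kept}}\eta_C^2\le3200\,\ell\varepsilon^2n_0.\tag{8}$$

For the kept clusters of one class, let $L=\prod L_C$ and $\Lambda=\mathbb E_0[L\mid\text{box}]$. Their moves change a density $f'$ on the data space into $\mathbb E_0[f'\mid\text{box}]\,L/\Lambda$.

The variable $\log L_C$ lies in an interval of length at most $3\eta_C$ and has mean in $[-\eta_C^2,0]$. For $s\ge1$, Hoeffding's lemma thus gives $\|L^{\pm1}\|_s\le\exp(3s\sum\eta_C^2)$. Jensen's inequality gives $\|\Lambda^{-1}\|_s\le\|L^{-1}\|_s$. By Cauchy–Schwarz,
$$\|L/\Lambda\|_{pJ}\le\exp\Big(12pJ\sum\eta_C^2\Big).$$

Conditional expectation contracts these norms. By induction and Hölder's inequality, the $L^{pJ/s}$ norm of the density after $s$ classes is at most the product of the first $s$ such bounds. Passing to the marginal on $\Gamma$ and using (8) gives $\|f\|_p\le\exp(O(\ell^4\varepsilon^2n_0))$. With (3), this proves (7).

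We need two consequences. Since $\operatorname{TV}\le\frac12(\|f\|_2^2-1)^{1/2}$,
$$\text{the laws of }v_i\text{'s record under }Q_J\text{ and }P_0\text{ are within }0.01\text{ in total variation.}\tag{9}$$
Next, let $0\le\varphi\le1$ be a function of the records in $\Gamma$. Splitting according to whether $f>2$ gives
$$\mathbb E_{Q_r}\varphi\le2\,\mathbb E_0\varphi+\zeta,\qquad\text{where }\zeta=2(0.51)^p\le10^{-5}/(MT).\tag{10}$$

**(5) The moves create the bias.** Let $H_r$ have density $\prod L_C$ relative to $P_0$, where the product is over classes $1,\dots,r$. Put $\kappa_r=\operatorname{KL}(Q_r\|H_r)$, so that $\kappa_0=0$.

Consider all clusters of class $r$, and let $\Lambda=\prod_C(1+a_C)$. The law $H_{r-1}$ is uniform within each box of this class, so the moves send it to $H_r/\Lambda$. They also preserve $\Lambda$. Data processing gives
$$\kappa_r\le\kappa_{r-1}-\mathbb E_{Q_{r-1}}\log\Lambda.\tag{11}$$

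The positive function $F=\prod_C(1-Ja_C)$ is the box average of $\prod_C(1-J(L_C-1))$. Hence $\mathbb E_{H_{r-1}}F=1$, and Jensen's inequality gives $\mathbb E_{Q_{r-1}}\log F\le\kappa_{r-1}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$-\mathbb E_{Q_{r-1}}\sum_Ca_C\le\frac{\kappa_{r-1}}J+J\,\mathbb E_{Q_{r-1}}\sum_Ca_C^2.$$
Using the same elementary inequality in (11), we get
$$\kappa_r\le\Big(1+\frac1J\Big)\kappa_{r-1}+(J+1)\,\mathbb E_{Q_{r-1}}\sum_Ca_C^2.\tag{12}$$

If $w_C=0$, then $a_C=0$. Otherwise, by (b), we can apply (10) to $a_C^2/\eta_C^2$. Iterating (12), and using $(J+1)\eta_C^2\le1/2$, gives
$$\kappa_J\le O(\ell^2)\sum_{\text{all }C}\mathbb E_0a_{C,i}^2+2M\zeta.\tag{13}$$

It remains to treat the agents that are not cheap. As a last move, redraw all their *unread* bits of arm $i$ with mean $1/2+\varepsilon$, and call the resulting law $Q$. This changes no pull or message.

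The boxes for this move are the sets of data that differ only in those unread bits. The box average of the likelihood ratio is $\prod(1+2\varepsilon\xi)$, taken over the bits of arm $i$ that these agents did read. Let $D_i$ be the number of such bits. Since $2\varepsilon\le1/2$, the derivation of (12) applies with $1$ in place of $J$:
$$\operatorname{KL}(Q\|H)\le2\kappa_J+8\varepsilon^2\,\mathbb E_{Q_J}D_i.$$

Applying (10) to each agent gives $\mathbb E_{Q_J}D_i\le2\mathbb E_0D_i+MT\zeta$. Moreover, $\sum_iD_i\le\sum_{j:z_j>1}N_j(t)\le W$. By (3), (6) and (13), the average of $\operatorname{KL}(Q\|H)$ over $i\in A$ is at most
$$O\big(1+\ell^5\mathbf 1\{k^*\ge1\}\big)\frac{\varepsilon^2W}{|A|}+10^{-4}\le O(1/C_2)+10^{-4}\le0.02.$$

By Pinsker's and Jensen's inequalities, the average of $\operatorname{TV}(Q,H)$ is at most $0.1$. Together with (5) and (9), this bounds the required average distance by $0.12<1/5$. ∎

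### 6.2 A Proof for Theorem 3

We first find pools anywhere in the network, and then place them near the agents that need them.

**(1) One pool for every resolved arm.** Let $A_0$ be the set of arms resolved at some agent by slot $t$. For arbitrary prices, let $\pi_i$ be the least cost of an admissible pool for $i$.

Suppose $A=\{i\in A_0:\pi_i\ge a\}$ is nonempty for some $a>0$. Multiply all prices by $\gamma n_0/a$. Lemma 3 then implies $a|A|<C_2\gamma W$, where $W$ refers to the original prices. Thus each $\pi_i$ is finite, and the $r$-th largest is at most $C_2\gamma W/r$. Consequently,
$$\sum_{i\in A_0}\pi_i\le C_2\gamma\ell\,W\quad\text{for all nonnegative prices.}$$

By linear programming duality, each arm of $A_0$ has a distribution over admissible pools such that the expected total load of $j$ is at most $C_2\gamma\ell N_j(t)$, and the expected number of pools through $e$ is at most $C_2\gamma\ell c_et$.

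Draw these pools independently, and set $q_0=6C_2\gamma\ell=O(\ell^5)$. Each quota is at most $N_j(t)$. Each usable link has $d_e\le\gamma t$, and hence $\gamma c_et\ge1$. Apply (2) to the link counts and to the loads divided by $N_j(t)$, omitting agents with $N_j(t)=0$. Each of the bounds $q_0c_et$ and $q_0N_j(t)$ fails with probability at most $2^{-6\ell}$. There are at most $2M^2$ bounds. So some outcome is an $(n_0,q_0t)$-plan with a pool for every arm of $A_0$.

**(2) Localization.** Apply Lemma 2 to the metric $\operatorname{dist}/t$. For each cluster $Z$, let $G_Z$ be the subgraph induced by the agents within distance $t$ of $Z$. These subgraphs are disjoint within each color.

Run the protocol on $G_Z$, replacing all bits from outside by zeros. No outside agent can influence $Z$ by slot $t$. The same pairs $(j,i)$ with $j\in Z$ are therefore still resolved. Part (1) applies with the same $\ell$, since it uses $M$ only as an upper bound on the number of agents. It gives a plan inside $G_Z$ with a pool for each of these arms. Every root is within distance $(8\ell+1)t$ of every agent of $Z$.

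The union of these plans is an $(n_0,\ell q_0t)$-plan serving all resolved pairs. Multiply its quotas by $4C_1\ell^5$ and then reduce each pool to $n_\varepsilon$ samples, as (3) permits. This gives the theorem with $q=4C_1\ell^6q_0=O(\ell^{11})$. ∎

### 6.3 A Proof for Theorem 1

**(1) Lower bound.** Suppose $(j,i)$ is not resolved by slot $t$. Let $X$ count $j$'s pulls of $i$ up to that slot. The sum of its regrets under $\nu_i^+$ and $\nu_i^-$ is at least
$$\varepsilon\big(N_j(t)-\mathbb E_{\nu_i^+}X+\mathbb E_{\nu_i^-}X\big)\ge\varepsilon N_j(t)/2.\tag{14}$$

Choose $\varepsilon$ attaining at least half of the supremum $\Psi_j(\Delta)$. Then $\nu_i^\pm\in\mathcal E_\Delta$ for all $i$. If $\varepsilon<1/T$, we have $\Psi_j=O(1)$ and the claim is trivial.

Otherwise, put $t=\lfloor\min\{T,\tau_j(n_\varepsilon)\}/(2q)\rfloor$. Then $N_j(t)\ge S_j(n_\varepsilon)/(2q)-3$, which also makes the claim trivial if $t=0$. If $t\ge1$, then $qt<\tau_j(n_\varepsilon)$, so Theorem 3 leaves some pair $(j,i)$ unresolved. By (14), one of the two instances has regret at least $\Psi_j(\Delta)/(16q)-1$.

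**(2) Upper bound.** We first note that, for $p\le m$,
$$g_p4^{p-m}S_j(4^m)=O(\ell)\Psi_j(\Delta),\qquad g_p4^{p-m}S(4^m)=O(\ell)\Psi(\Delta).\tag{15}$$
Indeed, if $g_p>0$, take $\varepsilon=\min\{8\alpha_p,1/4\}\ge\Delta$. Then $g_p\le4\varepsilon$ and $4^p\le256\ell n_\varepsilon$, so (15) follows from (1).

Fix $m$, and let $s_j$ be $\tau_j(4^m)$ rounded up to a power of two. Scan the agents with $s_j\le T$ in nondecreasing order of $s_j$. Make $j$ a *leader* unless an earlier leader lies in $B(j,4s_j)$.

For each leader $v$, take a $(4^m,s_v)$-plan serving all arms at $v$, and retain only the pools rooted in $B(v,s_v)$. These pools lie in $B(v,2s_v)$, and those balls are disjoint for distinct leaders. Let $\mathcal P_{m,t}$ be the union of the plans with $s_v=t$.

If $s_j\le T$, some leader $v\in B(j,4s_j)$ has $s_v\le s_j$, so $t_m(j)\le6s_j$. If $s_j>T$, then $T<2\tau_j(4^m)$. In both cases,
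$$\theta_j\min\{T,t_m(j)\}\le12S_j(4^m).$$

Next, every $j\in B(v,2s_v)$ has $s_j\ge s_v$ when $v$ is a leader. Otherwise $s_j\le s_v/2$, and a leader chosen before $v$ lies within $4s_j+2s_v\le4s_v$ of $v$, which is impossible. Hence
$$\lambda_{m,t}(j)\le\theta_j\min\{T,s_j\}\le2S_j(4^m).$$

Insert these two bounds into Theorem 4, and use (15) and $\Psi_j\ge1/4$. The result is $R_T^j=O(\ell^7)\Psi_j(\Delta)$. The plans depend on neither $j$ nor $\Delta$. ∎

### 6.4 A Proof for Theorem 2

**(1) Lower bound.** Choose $\varepsilon$ attaining at least half of $\Psi(\Delta)$. Let $t'\le T$ attain the maximum in $S(n_\varepsilon)$, and set $t=\lfloor t'/q\rfloor$. If $\varepsilon<1/T$ or $t=0$, then $\Psi=O(qM)$ and the claim is trivial.

Otherwise, Theorem 3 gives an arm $i$ whose unresolved agents have total rate at least $U(n_\varepsilon,qt)\ge U(n_\varepsilon,t')$. These agents make at least $S(n_\varepsilon)/q-3M$ pulls by slot $t$. Summing (14) over them shows that $\nu_i^+$ or $\nu_i^-$ has group regret at least $\Psi(\Delta)/(8q)-M$.

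**(2) Upper bound.** Fix $n=4^m$, and let $t$ range over powers of two up to $T$. Start from a plan attaining $U(n,t)$. For each arm, keep a maximal family of its pools whose roots are pairwise more than $10t$ apart. Call the result $\mathcal P_{m,t}$.

If the original plan served $(j,i^*)$, then $t_m(j)\le12t$. So $\min\{T,t_m(j)\}\le12(1+\sum t)$, where the sum is over the values of $t$ whose original plan did not serve $(j,i^*)$. It follows that
$$\sum_j\theta_j\min\{T,t_m(j)\}\le12\ell S(n).\tag{16}$$

It remains to bound the total load. Let $s_j$ now be the least power of two $t\le T$ with $\sum_{u\in B(j,2t)}N_u(t)\ge Kn/2$, or $\infty$ if there is none. If $t<s_j$, any $(n,t)$-plan serves fewer than half of the arms at $j$. Averaging over arms gives
$$\sum_{j:\,s_j>t}\theta_j\le2U(n,t).$$
Give agent $j$ the mass $\theta_j\min\{T,s_j\}$. Summing over powers of two as in (16), the total mass $\Phi$ is at most $2\ell S(n)$.

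We claim that $B(j,4t)$ has mass at least $Kn/2$ whenever $s_j\le t$. Start at $u=j$. While some $v\in B(u,2s_u)$ has $s_v<s_u$, move to $v$. The value $s_u$ at least halves at each step, so the final ball $B(u,2s_u)$ lies in $B(j,4t)$. All its members have $s_v\ge s_u$. Its mass is therefore at least $\sum_vN_v(s_u)\ge Kn/2$.

Now divide the pools of $\mathcal P_{m,t}$ into two kinds.

**Case I: some member has $s_j\le t$.** The ball of radius $5t$ around the root has mass at least $Kn/2$. These balls are disjoint for pools of one arm. So each arm has at most $2\Phi/(Kn)$ such pools, and their total load over all arms is at most $2\Phi$.

**Case II: every member has $s_j>t$.** The load of each such agent is at most $\theta_jt$, which is at most its mass. These pools have total load at most $\Phi$.

Thus $\sum_j\lambda_{m,t}(j)\le6\ell S(4^m)$. Sum Theorem 4 over the agents, and use this bound with (15), (16) and $\Psi\ge M/4$. We obtain $R_T=O(\ell^8)\Psi(\Delta)$. ∎

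## 7 Concluding Remarks

On a known undirected network, packings of shallow trees determine the minimax individual and group regret, up to the stated polylogarithmic and additive losses. We have not optimized the powers of $\ell$. Efficient construction of the plans, unknown topologies and one-way links are not treated here.
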